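# LATENT-TREE CAUSAL IDENTIFIABILITY VIA BRANCH-POINT RIGIDITY AND A TWO-SOURCE ROOT ARGUMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear non-Gaussian causal model on a latent tree is determined, as a directed graph, by the distribution of its leaves. A recent theorem makes this explicit: a tree metric with zero triplet branch-point (TBP) loss yields the skeleton, and a three-terminal independence (TTI) condition singles out the root. Its proof imports a tree-reconstruction theorem and the Darmois–Skitovich theorem. We give a short, self-contained proof that uses neither. For the skeleton, one distance identity, applied twice, embeds the true tree in the candidate, and counting shows that the embedding is a relabeling. For the root, three suitable leaves share only two independent summands, and one mixed derivative shows that a second TTI vertex would make the root noise Gaussian. The proof also needs fewer hypotheses. The compatibility assumption on the candidate tree holds automatically, and only the root noise has to be non-Gaussian.

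## 1 INTRODUCTION

Recovering a causal tree from its leaves involves two questions: how the hidden variables are connected, and which of them is the root. Correlations answer the first (Choi et al., 2011), and non-Gaussianity answers the second (Cai et al., 2019; Xie et al., 2022).

Anonymous (2026), which we call the *source paper*, combines the two in its main result, a population recovery theorem for latent tree structural causal models (Theorem 5.4 there). Its proof establishes correlation factorization and a realization theorem for the TBP condition. It then cites Wang et al. (2017) for uniqueness of the skeleton, and the Darmois–Skitovich theorem (Kagan et al., 1973) for uniqueness of the root. Most of the difficulty lies in these two citations.

We prove the whole theorem, including the steps those citations supply. The only background is elementary properties of paths in trees and of characteristic functions, Fatou's lemma, and the identity theorem for entire functions. There are three simplifications.

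**Unit coefficients.** After rescaling, each variable is the sum of the noises on its path from the root. Additivity of the correlation distance then takes one line, without cases.

**One map for the skeleton.** We send the true branch point of each observed triplet to its branch point in the candidate tree. This map proves existence, uniqueness and correctness of the recovered skeleton together. It needs no quartets, splits, tree pruning or induction.

**Two sources for the root.** We group the noises so that only two sums are shared between terminals. A mixed derivative removes the unshared terms, and a substitution makes one of the two remaining terms constant.

## 2 RELATED WORK

**Causal discovery with latent variables.** The TBP loss, the TTI condition and the recovery theorem come from the source paper. We keep its cancellation argument for the easy direction of the root characterization, and its observation that zero loss provides an exact center for each triplet. TTI descends from the Triad and GIN conditions (Cai et al., 2019; Xie et al., 2020), whose analyses also use the Darmois–Skitovich theorem. Xie et al. (2022) identify more general latent hierarchies. Chen et al. (2022; 2023) allow some Gaussian noises, and the principle that a non-Gaussian ancestor can orient edges below it is already in their work.

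**Reconstruction of trees from distances.** That leaf distances determine a tree is classical (Buneman, 1971). Standard proofs pass through quartets and splits, or remove pairs of sibling leaves inductively (Semple & Steel, 2003; Roch, 2012). Our argument combines the familiar three-point formula with an idea from tight-span theory, in which a point is represented by its distances to the leaves (Dress, 1984). No theorem of that theory is needed. Realizations without extra vertices were characterized by Baldisserri (2014) and Hayamizu et al. (2017); counting replaces that characterization here. The covariance formula in our normal form is that of Brownian motion on a tree (Felsenstein, 1973).

**Characterizations of the Gaussian law.** General theorems on linear forms of independent variables are usually proved by iterated finite differences and Marcinkiewicz's theorem (Kagan et al., 1973). Forré (2026) gives a recent self-contained account. Differentiating twice instead is a known shortcut under finite variance, familiar from textbook proofs of the Kac–Bernstein theorem. Theis (2004) and Hyvärinen et al. (2023) use it for square, noiseless independent component analysis. We borrow this device, and show that it suffices for TTI however many noises the tree contains. The passage from a locally Gaussian characteristic function to a Gaussian law is also classical (Lukacs, 1970), and we include its proof.

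## 3 LATENT TREE STRUCTURAL CAUSAL MODEL

**Latent tree structure.** All trees are finite. Call a tree *reduced on $O$* if its leaves are exactly $O$ and all its other vertices have degree at least three. Let $T=(V,E)$ be such a tree, with observed vertices $O$ and latent vertices $L=V\setminus O$.

Write $\pi(u,v)$ for the set of vertices on the path from $u$ to $v$. The *branch point* $t(a,b,c)$ is the unique vertex common to $\pi(a,b)$, $\pi(a,c)$ and $\pi(b,c)$. We allow repeated entries, so $t(a,a,a)=a$.

**Structural equation model.** Fix a root $r\in L$ and direct all edges away from it. A *latent tree structural causal model* (LT-SCM) is given by

$$X_r=\varepsilon_r,\qquad X_v=b_vX_{\mathrm{pa}(v)}+\varepsilon_v\quad(v\ne r),\tag{1}$$

where every $b_v$ is nonzero and the noises are mutually independent with finite positive variances. We assume that $\varepsilon_r$ is non-Gaussian. The source paper assumes this of every noise, so all of its models are covered.

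## 4 BRANCH-POINT GEOMETRY FOR TREE STRUCTURES

A *weighted tree* has strictly positive edge lengths. Its path metric therefore satisfies

$$d(x,y)=d(x,z)+d(z,y)\iff z\in\pi(x,y).\tag{2}$$

In particular, **the path metric determines the edges**: distinct vertices $x,y$ are adjacent exactly when no third vertex $z$ satisfies the equality in (2).

### 4.1 Additive Distances from a Normal Form

Let $d^\star(u,v)=-\log|\mathrm{Corr}(X_u,X_v)|$ be the information distance, and let $u\wedge v$ be the lowest common ancestor of $u$ and $v$.

**Lemma 4.1 (Normal form).** *After centering the variables and noises and multiplying them by nonzero constants,*

$$X_v=\sum_{s\in\pi(r,v)}\varepsilon_s,\qquad \mathrm{Cov}(X_u,X_v)=h_{u\wedge v},\qquad\text{where } h_v=\mathrm{Var}(X_v).\tag{3}$$

*Moreover, $d^\star$ is the path metric of $T$ with edge lengths $\frac12\log(h_v/h_{\mathrm{pa}(v)})>0$.*

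The proof is in Appendix A.1.

### 4.2 Rigidity of Branch Points

The next lemma compares $T$ with an arbitrary candidate tree, which may have extra leaves or vertices of degree two.

**Lemma 4.2 (Branch-point rigidity).** *Let $T'$ be a weighted tree with vertex set $V'\supseteq O$, path metric $d'$ and branch points $t'$. Suppose that $d'=d^\star$ on $O\times O$. Then*

$$\sigma\big(t(A)\big)=t'(A),\qquad A\in O^3,$$

*defines a distance-preserving map $\sigma:V\to V'$ that fixes $O$ pointwise. If $T'$ is reduced on $O$, then $\sigma$ is an isomorphism of trees.*

The proof, in Appendix A.2, computes the distances between branch points from the distances between leaves.

## 5 LATENT-TREE CAUSAL DISCOVERY

### 5.1 The TBP Objective

A metric $d$ on $V$ is a *tree metric* if it is the restriction of the path metric of a weighted tree whose vertices include $V$. Allowing zero-length edges changes nothing, since they can be contracted. Such a realization is *fully labeled* if its vertex set is exactly $V$.

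For each three-element set $A\subseteq V$, let $\alpha^A$ be a probability vector on $V$. The TBP loss of the source paper is

$$\mathcal L_{\mathrm{TBP}}(d,\alpha)=\sum_{A}\ \sum_{m\in V}\alpha^A_m\sum_{\{a,b\}\subset A}\big(d(a,b)-d(a,m)-d(m,b)\big)^2,\tag{4}$$

where the innermost sum runs over the three pairs in $A$.

### 5.2 Characterization of the Root

**Definition 5.1 (Three-terminal independence; Anonymous, 2026).** A latent vertex $m$ satisfies *TTI* if every ordered triplet $(a,b,c)\in O^3$ with $t(a,b,c)=m$ admits $(\lambda,\mu)\ne(0,0)$ such that $\lambda X_a+\mu X_b$ is independent of $X_c$.

TTI depends only on the undirected tree and the law of $X_O$. It is unaffected by the centering and rescaling in Lemma 4.1.

**Theorem 5.2 (Root characterization).** *In an LT-SCM, a latent vertex satisfies TTI if and only if it is the root.*

The proof is in Appendix A.3.

### 5.3 Recovery of the Directed Tree

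**Theorem 5.3 (Population recovery).** *Consider an LT-SCM on $T=(V,E)$. Suppose that*

*(i) $d$ is a tree metric on $V$;*

*(ii) $d=d^\star$ on $O\times O$;*

*(iii) $\mathcal L_{\mathrm{TBP}}(d,\alpha)=0$ for some $\alpha$.*

*Then $d$ has a unique fully labeled realization, and this tree is $T$ up to relabeling of latent vertices. Exactly one of its latent vertices satisfies TTI, and directing the edges away from that vertex gives the true directed tree under the same relabeling.*

*Furthermore, any two LT-SCMs with the same law of $X_O$ have the same directed tree up to relabeling of latent vertices. The number of latent vertices need not be known for this conclusion.*

The proof is in Appendix A.4.

**On the hypotheses.** Theorem 5.4 of the source paper also assumes that the fully labeled realization is *compatible*, meaning that it is reduced on $O$ and has positive edge lengths. Here this is a conclusion, so Theorem 5.3 contains that result.

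One may also consider a compatible candidate whose vertex set is not assumed to be $V$. In that case the last sentence of Lemma 4.2 gives the isomorphism with $T$ directly, and the orientation argument is unchanged.

## 6 DISCUSSION AND CONCLUSION

The recovery theorem rests on two identities: equation (6) for the skeleton and equation (8) for the root. The proof also shows what each hypothesis does. Agreement on the leaves places a copy of the true metric inside the candidate tree. Zero TBP loss, needed only for observed triplets, places that copy inside $V$.

Non-Gaussianity is used once, for the root noise. It cannot be dropped altogether: if all noises are Gaussian, independence in Definition 5.1 is one homogeneous linear equation in $(\lambda,\mu)$, so every latent vertex satisfies TTI. Like the original, the theorem is a population statement and assumes that $d$ is a tree metric. It does not address sampling error or convergence of an optimizer.

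## A PROOFS

### A.1 Proof of Lemma 4.1

Center $X_v$ and $\varepsilon_v$, and divide both by the product of the edge coefficients from $r$ to $v$. This preserves $d^\star$ and turns every coefficient in (1) into $1$. Since the noises are independent, (3) follows.

Each noise has positive variance, so $h_r>0$ and $h$ increases strictly away from $r$. Finally,

$$d^\star(u,v)=-\log\frac{h_{u\wedge v}}{\sqrt{h_uh_v}}=\frac12\log\frac{h_u}{h_{u\wedge v}}+\frac12\log\frac{h_v}{h_{u\wedge v}},$$

which is the telescoping sum of the stated edge lengths along the path from $u$ to $v$. ∎

### A.2 Proof of Lemma 4.2

In any weighted tree, let $m$ be the branch point of $A=(a,b,c)$. By (2),

$$d(a,m)=\tfrac12\big(d(a,b)+d(a,c)-d(b,c)\big),\tag{5}$$

and symmetrically for $b$ and $c$. Also, for every vertex $y$,

$$d(m,y)=\max_{x\in A}\big(d(x,y)-d(x,m)\big).\tag{6}$$

Indeed, each term is at most $d(m,y)$ by the triangle inequality. Equality holds for $x=a$ or $x=b$, because $m\in\pi(a,b)\subseteq\pi(a,y)\cup\pi(b,y)$.

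Now let $A,B\in O^3$. Equations (5) and (6) express the distance from the branch point of $B$ to any $y\in O$ in terms of distances within $O$. A second use of (6), with $y$ the branch point of $B$, does the same for the distance between the branch points of $A$ and $B$. The expressions are identical in $T$ and $T'$, so

$$d^\star\big(t(A),t(B)\big)=d'\big(t'(A),t'(B)\big).\tag{7}$$

In particular, $t(A)=t(B)$ if and only if $t'(A)=t'(B)$.

Every vertex of a tree reduced on $O$ is the branch point of some $A\in O^3$. For a leaf $a$ take $(a,a,a)$, and for an internal vertex take leaves in three of its branches. Hence $\sigma$ is well defined on all of $V$, fixes $O$, and preserves distances by (7).

If $T'$ is also reduced on $O$, the same observation shows that $\sigma$ is onto. It is then an isomorphism, because path metrics determine edges. ∎

### A.3 Proof of Theorem 5.2

We work in the normal form (3).

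**(⇐) The root satisfies TTI.** If $t(a,b,c)=r$, any two of the paths from $r$ to $a,b,c$ meet only at $r$. The noise $\varepsilon_r$ cancels in $X_a-X_b$. This difference therefore shares no noise with $X_c$ and is independent of it.

**(⇒) No other latent vertex does.** Suppose that a latent vertex $m\ne r$ satisfies TTI. By the degree condition, we can choose leaves $v,w$ in two different child subtrees of $m$, and a leaf $u$ in a child subtree of $r$ that does not contain $m$. Then $t(u,v,w)=m$. Setting $R=\varepsilon_r$ and $N=X_m-X_r$, we have

$$X_u=R+\eta_u,\qquad X_v=R+N+\eta_v,\qquad X_w=R+N+\eta_w.$$

The variables $R,N,\eta_u,\eta_v,\eta_w$ are sums over disjoint sets of noises, so they are independent.

By TTI, some $Y=\lambda X_u+\mu X_v$ with $(\lambda,\mu)\neq(0,0)$ is independent of $X_w$. Thus $0=\mathrm{Cov}(Y,X_w)=\lambda h_r+\mu h_m$. It follows that $\mu\ne0$, and we may scale so that $\mu=1$ and $\lambda=-k$, where $k=h_m/h_r>1$. Then

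$$Y=(1-k)R+N+\eta,\qquad \eta=\eta_v-k\eta_u.$$

For a variable $Z$ of finite variance, let $\psi_Z(p)=\log\mathbb E e^{ipZ}$, with $\psi_Z(0)=0$. This function is defined and twice continuously differentiable near $0$. Computing $\log\mathbb E e^{i(pY+qX_w)}$ in two ways gives, for small $p$ and $q$,

$$\psi_R\big((1-k)p+q\big)+\psi_N(p+q)+\psi_\eta(p)+\psi_{\eta_w}(q)=\psi_Y(p)+\psi_{X_w}(q).$$

Apply $\partial_p\partial_q$ and then set $p=-q$:

$$(k-1)\,\psi_R''(kq)=\psi_N''(0).\tag{8}$$

So $\psi_R''$ is constant near $0$. Since $R$ has mean zero and variance $h_r$, its characteristic function agrees near $0$ with that of $Z\sim\mathcal N(0,h_r)$.

It remains to extend this agreement to the whole line. For fixed $n$, the function $\sin^{2n}(px)$ is a linear combination of the exponentials $e^{ijpx}$ with $|j|\le2n$. Hence, for small $p\ne0$,

$$\mathbb E\Big[\Big(\frac{\sin pR}{p}\Big)^{2n}\Big]=\mathbb E\Big[\Big(\frac{\sin pZ}{p}\Big)^{2n}\Big]\le\mathbb E[Z^{2n}].$$

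Letting $p\to0$, Fatou's lemma gives $\mathbb E[R^{2n}]\le\mathbb E[Z^{2n}]$. Summing the power series yields $\mathbb E\cosh(aR)\le\mathbb E\cosh(aZ)<\infty$ for every real $a$. Both characteristic functions therefore extend to entire functions. They agree on an interval, so they agree everywhere. Thus $\varepsilon_r=R$ is Gaussian, a contradiction. ∎

### A.4 Proof of Theorem 5.3

**Skeleton.** By (i), some weighted tree $T'$ with vertex set $V'\supseteq V$ realizes $d$. By (ii) and Lemma 4.2, the map $\sigma:V\to V'$ preserves distances and fixes $O$.

Every latent vertex of $T$ is $t(A)$ for a triplet $A$ of distinct leaves. Choose $m\in V$ with $\alpha^A_m>0$. By (iii), the three corresponding squares in (4) vanish. By (2), $m$ then lies on all three paths of $T'$ between members of $A$, so $\sigma(t(A))=t'(A)=m\in V$.

Thus $\sigma$ maps the finite set $V$ injectively into itself, and is a permutation. Since $d(\sigma(x),\sigma(y))=d^\star(x,y)$, the relabeled weighted tree $\sigma(T)$ is a fully labeled realization of $d$. It is the only one, because a path metric determines the edges and their lengths.

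**Orientation.** An observed triplet branches at $\sigma(m)$ in $\sigma(T)$ exactly when it branches at $m$ in $T$. By Theorem 5.2, $\sigma(r)$ is therefore the unique latent vertex of $\sigma(T)$ that satisfies TTI. Directing the edges away from it gives the true directed tree, relabeled by $\sigma$.

**Identifiability.** Let a second LT-SCM, with tree $T'$ and root $r'$, have the same law of $X_O$. Its information distances on $O$ are the same, so Lemmas 4.1 and 4.2 give an isomorphism $\sigma:T\to T'$ fixing $O$. This isomorphism preserves TTI, so $\sigma(r)=r'$ by Theorem 5.2. Hence $\sigma$ is an isomorphism of directed trees. ∎
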